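# Convergence of the semi–explicit restart for the Tensor Infinite Arnoldi method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tensor infinite Arnoldi method (TIAR) solves nonlinear eigenvalue problems with one matrix factorization. Its semi–explicit restart replaces the wanted Ritz functions by exponentials. This keeps the memory fixed, but it destroys the Krylov structure, and the underlying operator is in general unbounded. We prove that the restarted method nevertheless converges. We work in exact arithmetic without locking, keep all eigenvalue approximations in a target disk, and consider simple eigenvalues in which the starting vector has a component. The restart length $m$ must be sufficiently large, but it does not depend on the accuracy.

For entire problems of finite order, such as delay problems, the target disk is arbitrary and the convergence factor per cycle is superexponentially small in $m$. For a general problem analytic in $|\lambda|<R$, rescaling $\lambda$ gives convergence for every target radius below $R/e$. Changing the scalar product gives every target radius below $R$. We also exhibit a family of problems on which one restart length works for the semi–explicit restart, whereas no fixed parameters work for the implicit restart without locking or compression.

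## 1 Introduction

We study the nonlinear eigenvalue problem (NEP)
$$M(\lambda)v=0,\qquad v\in\mathbb C^n\setminus\{0\},$$
where $M$ is analytic in $|\lambda|<R\le\infty$ and $M(0)$ is invertible. See [4] for a survey. Write
$$T(\lambda):=M(0)^{-1}M(\lambda)=I-\lambda\sum_{i\ge0}B_i\lambda^i .$$
The infinite Arnoldi method [9] is the Arnoldi method for the operator
$$\mathcal Bf(\theta):=\int_0^\theta f(\hat\theta)\,d\hat\theta+\sum_{i\ge0}B_if^{(i)}(0).$$
An eigenpair $(\lambda,v)$ of the NEP gives the eigenpair $(1/\lambda,e^{\lambda\theta}v)$ of $\mathcal B$. TIAR [8] is an equivalent formulation that stores one new vector of length $n$ per step. Like other compact Krylov methods [16], it must be restarted if the memory is to stay bounded.

Mele and Jarlebring [11] developed two restarts for TIAR. The *implicit restart* is the Krylov–Schur method [14] followed by a compression, and its memory requirement is not known in advance. The *semi–explicit restart*, which goes back to Jarlebring, Meerbergen and Michiels [7], starts each cycle from a sum of exponentials and uses a fixed amount of memory. The analysis in [11] bounds the compression error and compares the two restarts experimentally. It leaves open whether either converges, and we know of no later convergence theorem for the semi–explicit restart.

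Restarted Arnoldi methods for matrices are analyzed through polynomial filters [1, 13], and exact shifts can fail [3]. See [2] for recent work on the symmetric case. This theory does not apply here, for two reasons. The semi–explicit restart is not a polynomial filter. Moreover, in the standard scalar product $\mathcal B$ is bounded only if $\sum_i\|M^{(i)}(0)\|^2/i^2<\infty$, which excludes delays larger than one and all problems with singularities.

Some other NEP methods with fixed memory do have a convergence theory. Residual inverse iteration [12] uses one factorization, and converges locally when the shift is close enough to the eigenvalue. Iterative contour integral methods [10] solve a different linear system at each quadrature node.

In this paper we prove that the semi–explicit restart converges without a good initial approximation. The results concern simple eigenvalues, exact arithmetic, no locking, and a sufficiently large restart length $m$. The Ritz values to keep are selected by a target disk.

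The paper is organized as follows. In Section 2 we associate with each structured function a residual on which $\mathcal B$ acts as division by $\lambda$. In Section 3 we derive an exact formula for the restart. It shows that imposing the exponential structure removes the part of the error that the Arnoldi method does not control. Section 4 treats entire problems of finite order. Section 5 treats arbitrary analytic problems, either by rescaling or with geometric weights in the scalar product. In Section 6 we show that both the exponential structure and the selection rule are needed for the uniform convergence obtained in Section 4.

## 2 Structured functions and their residuals

### 2.1 The restarted method

Fix a target radius $0<r<R$. Let $\mathcal F$ be the span of the functions $\theta^ke^{\sigma\theta}y$ with $k\ge0$, $|\sigma|<r$ and $y\in\mathbb C^n$. This space is invariant under $\mathcal B$. We use scalar products with norm
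$$\|f\|^2=\sum_{i\ge0}\omega_i^2\|f^{(i)}(0)\|^2$$
in the following three settings, where $0<\rho<R$. We always assume $r<\rho_*$.

| Setting | Weights $\omega_i$ | Problem | $\rho_*$ |
|---|---|---|---|
| (I) | $1/i!$ | entire, of finite order | $\infty$ |
| (II) | $(m/\rho)^i/i!$ | analytic | $\rho/e$ |
| (III) | $\rho^{-i}$ | analytic | $\rho$ |

Setting (I) uses the scalar product of [7, 11]. The substitution $\theta\mapsto m\theta/\rho$ shows that (II) is the same method applied to $M(\rho\lambda/m)$. Setting (III) uses the Euclidean product of a scaled companion linearization, as in [6].

> **Algorithm 1: Semi–explicit restart.** Let $f_0(\theta)=x\in\mathbb C^n$. For $j=1,2,\dots$:
>
> 1. Carry out $m$ Arnoldi steps from $f_{j-1}$, giving $\mathcal B\Psi_m=\Psi_{m+1}\underline H_m$.
> 2. Keep the Ritz values $\mu$ with $|\mu|>1/r$, and let $p$ be their number.
> 3. Truncate to $\mathcal B\Psi_p=\Psi_pH+\beta\psi_{m+1}e_p^T$, where $H$ is Hessenberg and has the kept Ritz values as eigenvalues.
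> 4. Set $Y_j=\Psi_p(0)$, $S_j=H^{-1}$ and $f_j(\theta)=Y_j\exp(\theta S_j)e_1$.

This is [11, Algorithm 2] with no locked pairs and with the wanted Ritz values specified by the target disk. One cycle takes $m$ solves with $M(0)$. The tensor representation of [11] stores the basis with at most $3m$ vectors of length $n$.

For a cycle started from $f$, let $\varphi$ be the characteristic polynomial of $H_m$, and write
$$\varphi=\chi\,\xi,\qquad g:=\varphi(\mathcal B)f,\qquad \tilde f:=\xi(\mathcal B)f .$$
Here $\chi$ and $\xi$ are monic, with the kept and the discarded Ritz values as zeros, respectively. We use two standard algebraic facts [13, 14]:

- $\varphi$ minimizes $\|\pi(\mathcal B)f\|$ over the monic polynomials $\pi$ of degree $m$.
- The first column of $\Psi_p$ is a multiple of $\tilde f$. The implicit restart continues from this function.

### 2.2 Action of the operator

The Laplace transform of $f\in\mathcal F$ is
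$$\hat f(\lambda)=\sum_{i\ge0}f^{(i)}(0)\lambda^{-i-1}.$$
It is rational, with all poles in $|\lambda|<r$. If $f=Y\exp(\theta S)c$, then $\hat f=Y(\lambda I-S)^{-1}c$.

Let $P_+$ and $P_-$ select the nonnegative and the negative powers of a Laurent series. Let $|F|_t$ be the root mean square of $\|F\|$ on the circle $|\lambda|=t$. Both projections are contractions in this norm. As in the Laplace transform treatment of delay equations [5], we split
$$T\hat f=A_f+N_f,\qquad A_f:=P_+(T\hat f),\quad N_f:=P_-(T\hat f),\tag{1}$$
in $r\le|\lambda|<R$. We call $N_f$ the *residual* of $f$. For example, $f=e^{\sigma\theta}y$ has residual $T(\sigma)y/(\lambda-\sigma)$. Note that $|A_f|_t$ is nondecreasing and $|N_f|_t$ is nonincreasing in $t$.

**Lemma 1 (Action of $\mathcal B$).** For $f\in\mathcal F$,
$$\widehat{\mathcal Bf}=\frac{\hat f+(\mathcal Bf)(0)}{\lambda},\qquad N_{\mathcal Bf}=\frac{N_f}{\lambda},\qquad A_{\mathcal Bf}=\frac{A_f-TA_f(0)}{\lambda}.\tag{2}$$

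*Proof.* The first identity follows from $(\mathcal Bf)'=f$. The constant Laurent coefficient of $T\hat f$ is $A_f(0)=-\sum_iB_if^{(i)}(0)=-(\mathcal Bf)(0)$. Hence
$$T\widehat{\mathcal Bf}=N_f/\lambda+(A_f-TA_f(0))/\lambda.$$
The last term is analytic at zero because $T(0)=I$. ∎

Let $d_t(\lambda):=\prod(1-\lambda/\lambda_i)$, where the product is over the zeros of $\det T$ in $|\lambda|\le t$, with multiplicity. Then $d_tT^{-1}$ is analytic on this closed disk.

**Lemma 2 (Comparison polynomials).** Let $r<t<R$. Let $\tilde q$ be a polynomial of degree at most $m$ that is divisible by $d_t$ and satisfies $\tilde q(0)=1$. Set $\pi(z)=z^m\tilde q(1/z)$. Then $\pi$ is monic, and on $|\lambda|=t$,
$$\widehat{\pi(\mathcal B)f}=P_-\big(\lambda^{-m}\tilde q\,T^{-1}N_f\big).$$

*Proof.* Let $h=\pi(\mathcal B)f$. By (1) and (2), $\hat h=T^{-1}A_h+\lambda^{-m}\tilde qT^{-1}N_f$. By (2), $T^{-1}A_h$ differs from $\pi(1/\lambda)T^{-1}A_f$ by a polynomial in $1/\lambda$. It therefore has no pole in $0<|\lambda|\le t$. It is also analytic at zero, so $P_-$ annihilates it. ∎

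### 2.3 Measuring the error

Let $\lambda_0$ be a simple eigenvalue with $|\lambda_0|<r$. Choose right and left null vectors $v,u$ of $T(\lambda_0)$ with $\|v\|=1$ and $u^HT'(\lambda_0)v=1$. The residue of $T^{-1}$ at $\lambda_0$ is then $vu^H$. Our only assumption on the starting vector is
$$u^Hx\ne0.\tag{3}$$

Fix $s$ with $r<s<\min(2r,\rho_*)$ such that no eigenvalue has modulus $s$. Define
$$\alpha(f):=u^HA_f(\lambda_0),\qquad \varepsilon(f):=|N_f|_s,\qquad \delta(f):=\frac{\varepsilon(f)}{|\alpha(f)|}.$$
By (2), $\alpha(\mathcal Bf)=\alpha(f)/\lambda_0$, so $\alpha$ is the component along the eigenfunction. The quotient $\delta$ is invariant under scaling of $f$. Since $\alpha(f_0)=-u^Hx/\lambda_0$, assumption (3) gives $\delta(f_0)<\infty$.

Throughout, $C$ denotes constants that do not depend on $m$ or on the cycle.

**Lemma 3.** Let $f=Y\exp(\theta S)c$, where the spectrum of $S$ lies in $|\lambda|<r$, and suppose $\alpha(f)\neq0$. There is a vector $c'$ such that, for every entire scalar function $P$,
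$$\|YP(S)c'-P(\lambda_0)v\|\le C\,\delta(f)\max_{|\lambda|=s}|P(\lambda)|.\tag{4}$$

*Proof.* Let $b$ be the multiple of $d_s(\lambda)/(\lambda-\lambda_0)$ with $b(\lambda_0)=1$. The only pole of $bT^{-1}$ in $|\lambda|\le s$ is $\lambda_0$. Multiply $\hat f=T^{-1}A_f+T^{-1}N_f$ by $Pb$ and integrate over $|\lambda|=s$. This gives
$$YP(S)b(S)c=P(\lambda_0)\alpha(f)v+\frac1{2\pi i}\oint Pb\,T^{-1}N_f\,d\lambda .$$
Take $c'=b(S)c/\alpha(f)$. ∎

**Definition 4.** Algorithm 1 *converges to $(\lambda_0,v)$ with factor $\tau<1$* if every cycle keeps at least one Ritz value and $\delta(f_j)\le\tau^j\delta(f_0)$ for all $j$.

To see what this implies, apply (4) with $P(\lambda)=e^{\lambda\theta}$ and with $P(\lambda)=\det(\lambda I-S_j)$. There are vectors $c_j$ such that
$$\|Y_j\exp(\theta S_j)c_j-e^{\lambda_0\theta}v\|\le C\tau^je^{2r|\theta|},\qquad \prod_{\sigma\in\lambda(S_j)}\frac{|\sigma-\lambda_0|}{3r}\le C\tau^j.\tag{5}$$
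Thus the eigenfunction and the eigenvector are approximated with error $O(\tau^j)$. Some eigenvalue of $S_j$ lies within $3r(C\tau^j)^{1/p}$ of $\lambda_0$, where $p\le m$.

If a cycle with $\alpha(f)\ne0$ breaks down, then $\pi(\mathcal B)f=0$ for the minimal polynomial $\pi$ of $f$. Applying $\alpha$ gives $\pi(1/\lambda_0)=0$, so the eigenpair has been found exactly. We stop in this case. All estimates below concern cycles without breakdown.

## 3 The restart in an abstract setting

Let $f_+$ be the function produced by a cycle started from $f$. We scale it so that $f_+=Y\exp(\theta S)c$, where $\tilde f=\Psi_pc$ and $c$ is a multiple of $e_1$.

**Theorem 5 (Effect of imposing the structure).** If $p\ge1$, then
$$T\hat f_+=A_{\tilde f}+E,\qquad E(\lambda):=\frac{T(\lambda)g(0)/\lambda-A_g(\lambda)}{\chi(1/\lambda)}.\tag{6}$$
Consequently,
$$N_{f_+}=P_-E,\qquad \alpha(f_+)=\xi(1/\lambda_0)\,\alpha(f)+u^H(P_+E)(\lambda_0).\tag{7}$$

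*Proof.* Since $H$ is Hessenberg, $\mathcal B^i\tilde f=\Psi_pH^ic$ for $i<p$. Since $\chi(H)=0$ and $\chi(\mathcal B)\tilde f=g$, we also have $\mathcal B^p\tilde f=\Psi_pH^pc+g$.

Put $z=1/\lambda$ and let $F$ be the transform of $\tilde f$. By (2), the transform of $\mathcal B^i\tilde f$ is
$$z^iF+\sum_{l=1}^iz^{i-l+1}(\mathcal B^l\tilde f)(0).$$
Combine these expressions with the coefficients of $\chi$, using $\sum_{l=1}^iz^{i-l}H^{l-1}=(z^iI-H^i)(zI-H)^{-1}$ and $\chi(H)=0$. We obtain
$$\hat g=\chi(z)F+\chi(z)\,zYH(zI-H)^{-1}c+zg(0).$$
Since $\hat f_+=Y(\lambda I-H^{-1})^{-1}c=-zYH(zI-H)^{-1}c$, this reads
$$\hat f_+=F-\frac{\hat g-zg(0)}{\chi(z)}.$$
Multiply by $T$. We have $TF=A_{\tilde f}+N_{\tilde f}$, and $T\hat g=A_g+\chi(z)N_{\tilde f}$ by (2). The two residual terms cancel, which proves (6). Applying $P_\pm$ gives (7). ∎

The implicit restart continues with the residual $N_g/\chi(1/\lambda)$. The Arnoldi method does not control $N_g$ when $\mathcal B$ is unbounded. In (6) this term has disappeared, and only $g(0)$ and the analytic function $A_g$ remain. We therefore set
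$$\Delta:=|A_g|_s+\|g(0)\|,\qquad \chi_{\min}:=\min_{|\lambda|=s}|\chi(1/\lambda)|.$$

**Lemma 6 (Convergence criterion).** There is a constant $C_0$ with the following property. Let $\mathcal C\subset\mathcal F$ contain $f_0$ and be preserved by every cycle with $p\ge1$. Suppose that every cycle started from $f\in\mathcal C$ satisfies
$$\Delta\le\eta\,\chi_{\min}\,|\xi(1/\lambda_0)|\,\varepsilon(f).\tag{8}$$
If $\tau:=2C_0\eta$ satisfies $\tau\max(1,\delta(f_0))<1$, then Algorithm 1 converges to $(\lambda_0,v)$ with factor $\tau$.

*Proof.* By Cauchy's formula we can choose $C_0$ such that $|\alpha(g)|\le C_0\Delta$, and such that both $|E|_s$ and $|u^H(P_+E)(\lambda_0)|$ are at most $C_0\Delta/\chi_{\min}$.

Assume inductively that $f\in\mathcal C$ and $\delta(f)\le\delta(f_0)$. Then $C_0\eta\,\varepsilon(f)<|\alpha(f)|/2$. The number $X:=|\xi(1/\lambda_0)|$ is positive, because the zeros of $\xi$ have modulus at most $1/r$.

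If $p=0$, then $\chi=1$ and $X|\alpha(f)|=|\alpha(g)|\le C_0\eta X\varepsilon(f)$, a contradiction. Hence $p\ge1$. From (7) and (8),
$$\varepsilon(f_+)\le C_0\eta X\varepsilon(f),\qquad |\alpha(f_+)|\ge X|\alpha(f)|/2.$$
Thus $\delta(f_+)\le\tau\delta(f)$. ∎

## 4 Convergence for entire problems

Suppose that $M$ is entire and that, for some $K$ and some $a\ge1$,
$$\|T(\lambda)\|\le K\exp(|\lambda|^a).\tag{9}$$
This holds for polynomial problems and for problems with finitely many delays of any size.

**Theorem 7.** Consider setting (I) with any target radius $r$. Let $\lambda_0$ be a simple eigenvalue with $|\lambda_0|<r$, and assume (3). For every $\kappa\in(0,1)$ there is $m_0$ such that, for all $m\ge m_0$, Algorithm 1 converges to $(\lambda_0,v)$ with factor $\kappa^m$.

*Proof.* We verify (8) with $\mathcal C=\mathcal F$. Fix $b>a$, to be chosen at the end, and set
$$t=se^{2b},\qquad \Lambda=m^{1/a},\qquad k=\lceil bm/\log m\rceil .$$
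Take $m$ so large that $\deg d_t\le m$, $k\le m$ and $\Lambda\ge\max(1,s)$. Write $\varepsilon=\varepsilon(f)$ and $\Phi=\max_{|\lambda|=s}|\varphi(1/\lambda)|$. Since $\varphi$ is monic, $\Phi\ge s^{-m}$.

We first bound $g$. For every $h\in\mathcal F$, comparing coefficients gives $\|h\|\le te^t|\hat h|_t$. The minimality of $\varphi$ and Lemma 2 with $\tilde q=d_t$ yield
$$\|g\|\le Ct^{-m}\varepsilon\le Ce^{-2bm}\Phi\varepsilon.\tag{10}$$
Moreover, $T\hat g=A_g+\varphi(1/\lambda)N_f$, so
$$|\hat g|_s\le C\big(|A_g|_s+\Phi\varepsilon\big).\tag{11}$$

Since $A_g$ is entire, we may estimate it on the large circle $|\lambda|=\Lambda$. Use (9) and split the series of $\hat g$ at the index $k$:
$$|A_g|_s\le|A_g|_\Lambda\le Ke^m|\hat g|_\Lambda\le Ke^m\Big(k!\,\|g\|+(s/\Lambda)^k|\hat g|_s\Big).\tag{12}$$
By the choice of $k$,
$$k!\le m^k\le me^{bm},\qquad (s/\Lambda)^k\le e^{-bm/a+o(m)}.$$
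Insert (10) and (11) into (12). Since $b>a$, the coefficient of $|A_g|_s$ on the right tends to zero, and this term can be absorbed on the left. Together with $\|g(0)\|\le\|g\|$, we get
$$\Delta\le e^{(1-b/a)m+o(m)}\,\Phi\varepsilon,\tag{13}$$
uniformly in $f$.

It remains to compare $\Phi$ with $\chi_{\min}|\xi(1/\lambda_0)|$, one Ritz value at a time. A kept Ritz value has $|\mu|>1/r$ and a discarded one has $|\mu|\le1/r$. Therefore
$$\frac{\Phi}{\chi_{\min}|\xi(1/\lambda_0)|}\le\Gamma^m,\qquad \Gamma:=\max\left\{\frac{s+r}{s-r},\ \frac{1/s+1/r}{1/|\lambda_0|-1/r}\right\}.$$
By (13), estimate (8) holds with $\eta=(\Gamma e^{2-b/a})^m$ for large $m$. Choose $b$ such that $\Gamma e^{2-b/a}<\kappa$ and apply Lemma 6. ∎

**Remark 8 (Independence of the problem size).** The threshold $m_0$ depends only on $\kappa$, $K$, $a$, $r$, $s$, $\lambda_0$ and upper bounds for the following quantities:

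- $\|u\|$, $\delta(f_0)$ and $\deg d_t$;
- $\|T^{-1}\|$ on $|\lambda|=s$, and $\|d_tT^{-1}\|$ on $|\lambda|=t$.

The size $n$ does not enter. One restart length thus serves any family of discretizations for which these data are uniformly controlled. The dependence on $\delta(f_0)$ is logarithmic.

## 5 Convergence for problems analytic in a disk

When $M$ has singularities, the large circle in (12) is not available. We use instead that, in settings (II) and (III), the Arnoldi minimization approaches an extremal problem of Szegő type.

Szegő's theorem [15, Chapter 3] states the following. If $W\ge0$ is integrable on a circle centered at zero, then
$$\inf_h\ \operatorname{mean}\big(|h|^2W\big)=\exp(\operatorname{mean}\log W),$$
where $h$ ranges over the polynomials with $h(0)=1$.

### 5.1 Limits of the Ritz polynomials

Define
$$L:=\sum_{|\lambda_i|<\rho}\log\frac{\rho}{|\lambda_i|},\qquad p_0:=\left\lceil\frac{L}{\log(\rho_*/r)}\right\rceil,$$
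where the sum is over the eigenvalues, with multiplicity. Let $\mathcal C$ consist of the functions $Y\exp(\theta S)c$ for which $S$ has order at most $p_0$ and spectrum in $|\lambda|<r$. It contains the constants.

For a cycle started from $f\in\mathcal C$, put $q(\lambda):=\lambda^m\varphi(1/\lambda)$. Then $q(0)=1$, and the zeros of $q$ are the eigenvalue approximations. The bound on these zeros below is analogous to Widom's bound for orthogonal polynomials [17].

**Lemma 9.** In settings (II) and (III), the following hold.

(a) For all large $m$ and all $f\in\mathcal C$, we have $\Delta\le C\rho_*^{-m}\varepsilon(f)$.

(b) Every sequence of cycles with $m\to\infty$ and $f\in\mathcal C$ has a subsequence along which $q$ converges locally uniformly in $|\lambda|<\rho_*$. The zeros $\sigma$ of the limit $q_\infty$, counted with multiplicity, satisfy
$$\sum_\sigma\log\frac\rho{|\sigma|}\le L+p_0\log\frac{\rho}{\rho_*}.\tag{14}$$

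*Proof.* Let $m\ge\deg d_\rho$. If $\varepsilon(f)=0$, Lemma 2 shows that the cycle breaks down. We may therefore normalize $\varepsilon(f)=1$.

For integers $k<m$ let $w_k=\omega_{m-1-k}/\omega_{m-1}$. We claim that
$$w_k\le\rho^k\ \ (k<m),\qquad w_k\ge\rho_*^k\ \ (0\le k<m),\qquad \lim_{m\to\infty}w_k=\rho^k.\tag{15}$$
In (III), $w_k=\rho^k$. In (II), $w_0=1$ and $w_k/w_{k-1}=\rho(1-k/m)$, which gives the first and third properties. For the second, the geometric mean of $1-l/m$ over $1\le l\le k$ decreases with $k$. At $k=m-1$ it equals $(m!/m^m)^{1/(m-1)}\ge1/e$.

Write $\gamma:=\lambda^m\hat g=\sum_{k<m}\gamma_k\lambda^k$, so that $\gamma_k=g^{(m-1-k)}(0)$. Let $\tilde q$ be any polynomial as in Lemma 2 with $t=\rho$. The minimality of $\varphi$ and (15) give
$$\sum_{k<m}w_k^2\|\gamma_k\|^2=\frac{\|g\|^2}{\omega_{m-1}^2}\le|\tilde q\,T^{-1}N_f|_\rho^2.\tag{16}$$

*Part (a).* With $\tilde q=d_\rho$, the right side of (16) is at most $C$. By (15), $|P_+\gamma|_{\rho_*}\le C$, and $\gamma_{-1},\dots,\gamma_{-p_0}$ are bounded.

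Let $D(\lambda)=\det(\lambda I-S)$. By (2), $\gamma$ is the sum of $q\hat f$ and a polynomial. Hence $D\,P_-\gamma$ is a polynomial of degree less than $\deg D\le p_0$. Its coefficients are combinations of $\gamma_{-1},\dots,\gamma_{-p_0}$ with the bounded coefficients of $D$. Since $|D|\ge(s-r)^{\deg D}$ for $|\lambda|\ge s$, we conclude that $|\gamma|_{\rho_*}\le C$.

This means $|\hat g|_{\rho_*}\le C\rho_*^{-m}$. By (1) and $N_g=\lambda^{-m}qN_f$,
$$|A_g|_{\rho_*}+\|g(0)\|\le C\rho_*^{-m},\qquad |qN_f|_{\rho_*}\le C.\tag{17}$$
The first bound proves (a).

*Part (b).* The function $Q:=DN_f$ is a vector polynomial of degree less than $p_0$. By the normalization, $|Q|_s$ is bounded above and away from zero. Pass to a subsequence with $D\to D_\infty$ and $Q\to Q_\infty\ne0$.

By (17), $qQ$ is locally bounded in $|\lambda|<\rho_*$. Hence $q$ is bounded on every circle $|\lambda|=t<\rho_*$ that avoids the zeros of $Q_\infty$. The maximum principle and Montel's theorem give a further subsequence with $q\to q_\infty$ and $q_\infty(0)=1$.

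Let $y=T^{-1}Q_\infty/D_\infty$. On $|\lambda|=s$ we have
$$\gamma=qT^{-1}N_f+\lambda^mT^{-1}A_g,$$
and the last term tends to zero by (17). Thus each $\gamma_k$ tends to the corresponding Laurent coefficient $c_k$ of $q_\infty y$ on this circle. Apply Fatou's lemma to (16) for fixed $\tilde q=hd_\rho$, and then take the infimum over $h$. Szegő's theorem with $W=\|d_\rho y\|^2$ gives
$$\Big(\sum_k\rho^{2k}\|c_k\|^2\Big)^{1/2}\le\exp\Big(L+\operatorname*{mean}_{|\lambda|=\rho}\log\|y\|\Big).\tag{18}$$
Here we used that the mean of $\log|d_\rho|$ on $|\lambda|=\rho$ is $L$.

By (18), $q_\infty y$ continues analytically to $s<|\lambda|<\rho$. The identity $q_\infty Q_\infty=D_\infty T\,(q_\infty y)$ then continues $q_\infty$ meromorphically to $|\lambda|<\rho$. The continuation has fewer than $p_0$ poles, all of modulus at least $\rho_*$. For $s<t<\rho$, Jensen's inequality and Jensen's formula yield
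$$\log|q_\infty y|_t\ \ge\ \sum_{|\sigma|<t}\log\frac t{|\sigma|}-p_0\log\frac\rho{\rho_*}+\operatorname*{mean}_{|\lambda|=t}\log\|y\| .$$
The last mean is continuous in $t$, because $y$ is meromorphic and not identically zero. As $t\uparrow\rho$, $|q_\infty y|_t$ tends to the left side of (18). This proves (14). ∎

### 5.2 The convergence factor

**Theorem 10.** Let $M$ be analytic in $|\lambda|<R$, and consider setting (II) or (III) with $\rho<R$ and $r<\rho_*$. Let $\lambda_0$ be a simple eigenvalue with $|\lambda_0|<r$, and assume (3). There are $C$ and $m_0$ such that, for all $m\ge m_0$, every cycle keeps at most $p_0$ Ritz values and Algorithm 1 converges to $(\lambda_0,v)$ with factor
$$\tau=C\big(|\lambda_0|/\rho_*\big)^m .$$

*Proof.* By the definition of $p_0$, the right side of (14) is at most $p_0\log(\rho/r)$. Every limit $q_\infty$ therefore has at most $p_0$ zeros in $|\lambda|\le r$. It follows that, for all large $m$ and all $f\in\mathcal C$,
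$$p\le p_0,\qquad \max_{|\lambda|\le s}|q|\le C.$$
Otherwise a sequence of exceptions would contradict Lemma 9(b) and Hurwitz's theorem. In particular, the cycles preserve $\mathcal C$.

Write $q=q_1q_2$, where $q_1=\lambda^p\chi(1/\lambda)$ and $q_2=\lambda^{m-p}\xi(1/\lambda)$. On $|\lambda|=s$ we have $|q_1|\ge(s/r-1)^p$. Hence $\chi_{\min}\ge1/C$, and $|q_2|\le C$ in $|\lambda|\le s$.

The polynomial $q_2$ has no zeros in $|\lambda|<r$, and $q_2(0)=1$. Harnack's inequality for $\log(C/|q_2|)$ bounds $|q_2(\lambda_0)|$ away from zero. Thus $|\xi(1/\lambda_0)|\ge|\lambda_0|^{-m}/C$. By Lemma 9(a), estimate (8) holds with $\eta=C(|\lambda_0|/\rho_*)^m$, and Lemma 6 applies. ∎

**Remark 11.** In setting (III) the factor per linear solve is $C^{1/m}|\lambda_0|/\rho$. If $R$ is the radius of convergence of $M$, this can be brought arbitrarily close to $|\lambda_0|/R$. That is the rate at which the Taylor series of $M$ converges at $\lambda_0$.

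### 5.3 Absence of spurious Ritz values

With geometric weights, no additional Ritz values need to be kept when all eigenvalues in $|\lambda|<\rho$ are wanted.

**Theorem 12.** Consider setting (III). Suppose that the eigenvalues $\lambda_1,\dots,\lambda_\nu$ in $|\lambda|<\rho$, with $\nu\ge1$, are simple, lie in $|\lambda|<r$, and satisfy (3). For all large $m$, every cycle keeps exactly $\nu$ Ritz values. The eigenpairs $(\sigma_i,z_i)$ of $S_j$ can be numbered so that
$$|\sigma_i-\lambda_i|+\sin\angle(Y_jz_i,v_i)\le C\Big(C\big(|\lambda_i|/\rho\big)^m\Big)^j,\qquad i=1,\dots,\nu,$$
where $v_i$ is an eigenvector for $\lambda_i$. In particular, Algorithm 1 coincides with the restart that keeps the $p=\nu$ Ritz values of largest modulus.

*Proof.* Let $\alpha_i$ and $\delta_i$ refer to $\lambda_i$. By Theorem 10, $\delta_i(f)\le\delta_i(f_0)$ in every cycle. We have $\alpha_i(g)=\lambda_i^{-m}q(\lambda_i)\alpha_i(f)$, so Lemma 9(a) gives
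$$|q(\lambda_i)|\le C\big(|\lambda_i|/\rho\big)^m\delta_i(f_0).$$
Every limit $q_\infty$ of such cycles thus vanishes at $\lambda_1,\dots,\lambda_\nu$. Since $\rho_*=\rho$, these zeros already give equality in (14). They are therefore simple, and there are no others in $|\lambda|<\rho$.

By Hurwitz's theorem, for large $m$ every cycle has exactly $\nu$ zeros $\sigma_i$ of $q$ in $|\lambda|<r$. Moreover, $\sigma_i\to\lambda_i$ as $m\to\infty$, uniformly over the cycles.

Let $P_i(\lambda)=\prod_{l\ne i}(\lambda-\sigma_l)$. Then $|P_i(\lambda_i)|\ge1/C$. Estimate (4) with $P=(\lambda-\sigma_i)P_i$ gives $|\sigma_i-\lambda_i|\le C\delta_i(f_j)$. The range of $P_i(S_j)$ is spanned by $z_i$, so (4) with $P=P_i$ gives the same bound for the angle. Theorem 10 completes the proof. ∎

## 6 Comparison with other restarts

We return to setting (I), with $r>1$ and $x=e_1$. Consider the family
$$M(\lambda)=\begin{pmatrix}1-\lambda&0\\-h(\lambda)&1\end{pmatrix},\qquad h(\lambda)=\frac{\lambda^\ell+4\lambda^{\ell+d}}{\ell!},\qquad 1\le d\le\ell.\tag{19}$$
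The only eigenvalue is $1$, with eigenvector $(1,h(1))^T$. We say that a method *loses* this eigenpair if, from some cycle on, all its eigenvector approximations are multiples of $e_2$. The mechanism below, an exact shift at the wanted eigenvalue, is the one found by Embree for matrices [3].

**Theorem 13.** For the family (19), the following hold.

(a) There is a single $m_0$ such that Algorithm 1 converges for all $m\ge m_0$ and all members of the family.

(b) For any $1\le p<m$, the implicit restart that keeps the $p$ Ritz values of largest modulus, without locking or compression, loses the eigenpair of some member. With the selection rule of Algorithm 1 it reaches, for some member, a cycle in which nothing can be discarded.

(c) For any $1\le p\le m/2$, the semi–explicit restart that keeps the $p$ Ritz values of largest modulus loses the eigenpair of some member.

*Proof.* Since $d\le\ell$, we have $|h(\lambda)|\le5e^{|\lambda|^2}$. The vector $u$ is a multiple of $e_1$ with $1\le\|u\|\le6$. All the data in Remark 8 are thus bounded uniformly, which proves (a).

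Let $y_k$ be the Taylor coefficients of $M(\lambda)^{-1}e_1=(1,h)^T/(1-\lambda)$, and let $h_k$ be those of $h$. Induction gives $x_k:=\mathcal B^kf_0=\sum_{i\le k}y_{k-i}\theta^i/i!$. Hence
$$g_k:=x_k-x_{k-1}=\Big(\frac{\theta^k}{k!},\ \sum_{i\le k}h_{k-i}\frac{\theta^i}{i!}\Big)^T,\qquad \mathcal Bg_k=g_{k+1}\qquad(k\ge1).$$
The following properties can be read off from the monomials.

- The functions $g_k$ with $1\le k<\ell+d$ are mutually orthogonal.
- The function $g_{\ell+d}-2g_\ell$ is orthogonal to all of them, since $\|g_\ell\|^2=2/\ell!^2$ and $\langle g_{\ell+d},g_\ell\rangle=4/\ell!^2$.
- If $k<\ell$, then $x_k$ is orthogonal to every $g_i$ with $i>k$.
- Each $g_k(0)$ is a multiple of $e_2$.

The Krylov space of dimension $m$ generated by $x_k$ is spanned by $x_k,g_{k+1},\dots,g_{k+m-1}$.

For (b), take $d=m-1$ and $\ell\ge m$ such that $m-p$ divides $\ell-1$. A cycle started from $x_k$ with $k<\ell-1$ has $\varphi(z)=(z-1)z^{m-1}$. All its shifts are zero, so the next cycle starts from $x_{k+m-p}$. Eventually a cycle starts from $x_{\ell-1}$, and then
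$$\varphi(z)=(z-1)(z^{m-1}-2).$$
The Ritz value $1$ has the smallest modulus and is discarded. All later Krylov spaces lie in the span of the $g_k$, so the eigenpair is lost. With the rule of Algorithm 1, the earlier cycles are those of the case $p=1$, and the last one keeps all $m$ Ritz values.

For (c), take $\ell=\lceil m/2\rceil$ and $d=m-\ell\ge p$. The first cycle has $\varphi(z)=(z-1)z^{\ell-1}(z^d-2)$, and the Ritz value $1$ is again discarded. The first row of $Y_1$ is therefore zero. A vanishing first component is preserved both by $\mathcal B$ and by the restart. ∎

In (b) the eigenpair is approximated with an error of order $1/\ell!$ before it is lost. Locking with a coarser tolerance would retain it. The statement concerns convergence to arbitrary accuracy.

## 7 Concluding remarks and outlook

We have shown that the semi–explicit restart computes simple eigenvalues in the target disk to any accuracy, with one factorization and a fixed amount of memory. The exponential structure was introduced to represent invariant pairs compactly. By Theorem 5 it also regularizes the iteration, which is why the proofs do not need $\mathcal B$ to be bounded.

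The analysis suggests two rules for implementations. One should keep all eigenvalue approximations in the target disk rather than a fixed number. For problems with singularities, one should scale the disk of analyticity to a radius slightly larger than $m$, or use geometric weights.

Several questions remain open. We have not treated rounding errors or locking with a positive tolerance. The thresholds $m_0$ in Section 5 come from a compactness argument and are not explicit. We also do not know whether the radius $R/e$ in setting (II) is optimal.
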